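# Reoptimizing an Assignment by Merging Two Rows

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*A theorem of Weintraub states that if an optimal assignment in an m × m real matrix is known together with its final matrix of reduced costs, then O(m²) elementary calculations restore optimality after an arbitrary change in one row or column.*

*A short, self-contained proof is given. Two rows that compete for a column are replaced by their entrywise minimum, the column is deleted, and induction is applied. The argument uses no paths, trees or labels, and it produces the new final matrix as well.*

*The known O(Km³) bounds are then derived for the K smallest assignments and, in networks without negative circuits, for the K shortest loopless routes.*

## INTRODUCTION

Weintraub [14, Theorem 1] showed that an assignment problem of order m can be solved again in O(m²) calculations after one row or column has changed, provided the final matrix of the previous solution is kept. His proof reduces the question to one iteration of the algorithm of Edmonds and Karp [5] and Tomizawa [12], and relies on the correctness and cost of that iteration. The later treatments of changing costs [9] and of added rows and columns [13] also rest on a search for an augmenting path. That search is explained either through Dijkstra's algorithm [3,6] or by growing a Hungarian tree (see [11] for a recent account).

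In this paper the whole search is replaced by an induction on the order of the matrix. The one observation needed is that the induction hypothesis should include the following statement: *the modified row receives the largest weight*. A deleted column can then be put back without disturbing any other row.

The merging step has precedents. Karp and Sipser [7] delete a vertex of degree two in an unweighted matching problem and merge its neighbors. Subtracting a minimum and then contracting is the device of Edmonds' branching algorithm [4], and is a familiar way of viewing Dijkstra's. What is offered here is the proof, which I have not found in the literature. The bounds are known, and the calculations are essentially those of the shortest augmenting path method.

The proof is complete in Section 1a and uses no outside result. Section 1b treats routes, Section 1c compares the proof with the usual ones, and Section 2 gives the applications.

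## 1. ASSIGNMENTS AND ROUTES

### a) The Merging Argument:

Let $D=(d_{ij})$ be a real $m\times m$ matrix. An *assignment* is a set of cells with exactly one in each row and each column. It is *optimal* if the sum of its entries is least possible. An *elementary calculation* is an addition, subtraction, comparison or memory access.

A *final matrix* for $D$ and an assignment $S$ is a matrix

$$\bar d_{ij}=d_{ij}-u_i+v_j$$

that is nonnegative and vanishes on $S$. The numbers $u_i$ and $v_j$ are the row and column *weights*. Passing from $D$ to $\bar D$ changes the cost of all assignments by the same amount, so an assignment that has a final matrix is optimal.

Consider a nonnegative square matrix $A$ and an index $r$ such that $a_{ii}=0$ for all $i\ne r$. The following procedure returns an assignment and weights.

1) Let $\delta=a_{rs}$ be a smallest entry of row $r$. If $s=r$, return the diagonal assignment, with $u_r=\delta$ and all other weights zero.

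2) Otherwise, form $B$ from $A$ by deleting row $s$ and column $s$ and replacing row $r$ by
$$b_{rj}=\min\,(a_{rj}-\delta,\ a_{sj}),\qquad j\ne s.$$
Apply the procedure to $B$ and $r$. Let $T$ be the assignment returned and $t$ the weight returned for row $r$.

3) Set $u_r=t+\delta$ and $u_s=v_s=t$. Keep all other weights.

4) Let $(rk)$ be the cell of $T$ in row $r$. Give column $k$ to whichever of rows $r,s$ attains the minimum defining $b_{rk}$ (either one in a tie), and give column $s$ to the other. Keep all other cells of $T$.

*Lemma 1: For $A$ of order $m$ as above, the procedure takes $O(m^2)$ elementary calculations. Its weights give a final matrix for its assignment, and $u_r$ is a largest row weight.*

*Proof:* Use induction on $m$. If $s=r$, as must happen when $m=1$, the claims are immediate from $A\ge0$.

Otherwise $B$ is nonnegative, and its diagonal vanishes outside row $r$. By induction, its weights give a final matrix $\bar B$ for $T$, and none of its row weights exceeds $t$. Since $\delta\ge0$, the new $u_r=t+\delta$ is a largest row weight for $A$.

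Put $\bar a_{ij}=a_{ij}-u_i+v_j$. In column $s$,

$$\bar a_{rs}=\bar a_{ss}=0,\qquad \bar a_{is}=a_{is}+(t-u_i)\ge0\quad(i\ne r,s).$$

In every other column $j$,

$$\min\,(\bar a_{rj},\bar a_{sj})=b_{rj}-t+v_j=\bar b_{rj},\qquad \bar a_{ij}=\bar b_{ij}\quad(i\ne r,s).$$

Hence $\bar A$ is nonnegative and vanishes on the cells chosen in Step 4.

To form $B$, we save and overwrite row $r$ and remove $s$ from a list of the remaining indices. Each of the at most $m$ levels of the recursion therefore takes $O(m)$ calculations. ∎

*Theorem 1 (Weintraub): Let an assignment $S$ in $D$ be given with a final matrix $\bar D$. Suppose the entries of one row or one column of $D$ are changed by arbitrary real amounts. Then an optimal assignment in the new matrix, and a final matrix for it, can be found in $O(m^2)$ elementary calculations.*

*The same holds if the row and the column through one cell of $S$ are changed together.*

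*Proof:* Renumber the columns so that $S$ is the diagonal. In every case the changes lie in row $r$ and column $r$, for some $r$. Add the same changes to $\bar D$. Then add to row $r$ and to column $r$ a constant large enough to make their entries nonnegative.

The resulting matrix $A$ satisfies the hypothesis of Lemma 1, and it differs from the new cost matrix only by row and column constants. The final matrix that the lemma provides for $A$ is therefore a final matrix for the new costs. ∎

For example, with $r=1$ the procedure passes through

$$\begin{pmatrix}5&1&4\\6&0&1\\2&3&0\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}4&1\\2&0\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}2\end{pmatrix}.$$

It returns $u=(4,3,2)$, $v=(0,3,2)$ and the assignment $(12),(23),(31)$, whose cost is $4=\sum u_i-\sum v_j$.

Since Theorem 1 renews the final matrix, it can be applied repeatedly. In particular, we may start from the zero matrix and insert the rows of $D$ one at a time. *Thus an optimal assignment and a final matrix exist for every $D$, and can be found in $O(m^3)$ calculations.* No other algorithm is needed to supply the first solution.

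### b) Routes as Assignments:

We shall need to *forbid* some cells. If all the allowed costs have absolute value at most $C$, give each forbidden cell the cost $2mC+1$. An assignment using a forbidden cell then costs more than $mC$. Hence an optimal assignment uses only allowed cells whenever that is possible.

Consider a directed network on nodes $1,\dots,m$, with $m\ge2$, real arc costs, no loops or parallel arcs, and no circuit of negative cost. A *route* is a directed path from 1 to $m$ that repeats no node.

We use a slight variant of the reduction in [14]. In each row $i\ne m$, allow the cells $(ij)$ that are arcs, at their costs, and the cell $(ii)$, at cost zero. In row $m$, allow only $(m1)$, at cost zero. Forbid all other cells.

*Lemma 2: Every allowed assignment contains a route of no greater cost. Every route becomes an allowed assignment of equal cost on adding $(m1)$ and the diagonal cells of the nodes it does not visit.*

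*Proof:* An allowed assignment is a permutation sending $m$ to 1. Its cycle through $m$ consists of a route and the cell $(m1)$. Its other cycles are diagonal cells or circuits, and have nonnegative cost. The second statement is immediate. ∎

An optimal assignment therefore yields a shortest route, or shows that there is no route.

### c) Comparison with the Augmenting Path Proofs:

A self-contained proof by shortest augmenting paths must establish that:

i) the labels computed by the search are shortest distances;

ii) the predecessors trace an alternating path, and exchanging cells along it gives an assignment;

iii) the weights formed from the labels keep all reduced costs nonnegative;

iv) the reduced costs vanish on the path and on the cells retained.

The Hungarian tree version avoids distances. It must instead maintain a tree of zero cells, the feasibility of the weights at each adjustment, and an array of slacks to reach the bound $O(m^2)$. As an indication of this bookkeeping, a recent formal verification of the search, in a version with priority queues, uses eight invariants [1].

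In Lemma 1 the smaller problem has the same form as the original, so there is no state of a search to describe. The induction carries only the conclusion itself and the inequality $u_i\le u_r$. The two displays in the proof verify feasibility and equality together, and the assignment is repaired in just two rows at each level.

The relation between the methods appears when the recursion is unrolled. The merged row holds Dijkstra's tentative labels, less the last permanent label, and the choices in Step 4 trace out an augmenting path. Neither fact is needed in the proof.

## 2. APPLICATIONS OF THE PARAMETRIC THEOREM

i) Changes at a Node.

Changing all arcs out of a node changes at most one row of the matrix of Section 1b, and changing all arcs into it changes at most one column. Suppose the final matrix has been kept, no negative circuit is created, and the bound $C$ remains valid. By Theorem 1 and Lemma 2, a new shortest route is found in $O(m^2)$ calculations.

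ii) The K Best Assignments and Routes.

We use the partition scheme of Murty [10], Yen [15] and Lawler [8]. As in [14], consecutive subproblems are solved from one another.

*Theorem 2: The $K$ smallest assignments in a real $m\times m$ matrix can be listed in $O(Km^3)$ elementary calculations. So can the $K$ shortest routes in a network as in Section 1b, which in particular has no negative circuit. If fewer than $K$ solutions exist, all are listed.*

*Proof:* Write each solution as a sequence of cells: an assignment in the order of its rows, and a route in the order of travel. No solution is a proper initial segment of another. If $P$ is a proper initial segment of a solution, then all solutions beginning with $P$ have their next cell in the same row. For a set $F$ of cells in that row, let the *class* $(P,F)$ consist of the solutions that begin with $P$ and whose next cell is not in $F$.

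The matrix of this class is obtained by forbidding the cells of $F$ and, in each row met by $P$, all cells but that of $P$. An optimal assignment in this matrix gives a best member of the class, or shows that the class is empty. For assignments this is clear. For routes, the route contained in any allowed assignment belongs to the class. Conversely, a route in the class visits every node whose row was restricted, so its extension in Lemma 2 is still allowed.

Keep a list of disjoint nonempty classes that together contain all solutions not yet output. Store each class with a best member, an optimal assignment and a final matrix. The initial class $(\emptyset,\emptyset)$ is solved in $O(m^3)$ calculations.

At each step, remove the class $(P,F)$ whose best member $X=(e_1,\dots,e_p)$ is cheapest, and output $X$. Let $P=(e_1,\dots,e_h)$. Partition the other members of the class by the first position $i$ at which they differ from $X$. The parts are the classes

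$$\mathcal C_i=\big((e_1,\dots,e_{i-1}),F_i\big),\qquad h<i\le p,$$

where $F_{h+1}=F\cup\{e_{h+1}\}$ and $F_i=\{e_i\}$ for $i>h+1$.

The matrix of $\mathcal C_{h+1}$ differs from that of $(P,F)$ in one row. The matrix of $\mathcal C_{i+1}$ differs from that of $\mathcal C_i$ only in the rows of $e_i$ and $e_{i+1}$. Since $p\le m$, at most $2m$ applications of Theorem 1 solve all the parts. The nonempty parts are placed in the list, at a copying cost of $O(m^2)$ each.

The list never holds more than $m!$ classes. If it is kept as a heap, each of the at most $m+1$ insertions and removals in a step costs $O(m\log m)$. Each solution is therefore produced in $O(m^3)$ calculations. ∎
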